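# Near-Tight Sample Complexity of Q-learning with Forward Projection for Discount Selection in E-commerce Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Li and Lui model a seller who trades price discounts for reputation as a semi-Markov decision process. They prove that Q-learning with forward projection (QLFP) converges almost surely, but give no rate. We determine its worst-case rate up to logarithmic factors. Consider $n$ reputation scores, finitely many discounts, a price that covers the cost, ratings of at most $M$, and effective horizon $H$. If exploration visits every score–discount pair with frequency at least $\mu$, then suitably tuned QLFP reaches a small error $\varepsilon$ after
$$\tilde O\!\left(\frac{H^3(n+MH)}{\mu\varepsilon^2}\right)$$
transactions plus a burn-in. Exploration may be adaptive. Conversely, we construct markets with stationary exploration in which, beyond a polynomial number of transactions, no deterministic learning rate schedule improves on this order. Forward projection can therefore make Q-learning slower, although we also show that it can make it exponentially faster. Finally, we add a margin to the projection. Started from zero, this variant learns the positive part of the optimal table with leading cost $\tilde O(H^4/(\mu\varepsilon^2))$, and only a set of representative pairs needs to be visited with frequency $\mu$.

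**CCS Concepts:** Information systems → Electronic commerce; Theory of computation → Reinforcement learning.

**Additional Key Words and Phrases:** Reputation systems, Q-learning, monotonicity, sample complexity

## 1 INTRODUCTION

An online seller can cut prices today in order to collect ratings that attract buyers tomorrow. Since the response of buyers is unknown, the right discount has to be learned from transactions. Xie, Li and Lui [14] observed that the optimal long-term profit $Q(s,a)$ of discount $a$ is non-decreasing in the reputation score $s$ wherever it is nonnegative. Their QLFP algorithm exploits this: after each Q-learning update, it raises the estimates at higher scores to restore the order. Their main result [14, Theorem 4] is that QLFP converges almost surely. They also argue, from intuition and simulations, that it converges faster than Q-learning.

Two cases show why the question of speed is delicate.

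**Case 1 (Projection helps).** *The seller rarely reaches high scores. Q-learning learns nothing about them, whereas QLFP passes on what it has learned at low scores.*

**Case 2 (Projection hurts).** *Many scores have nearly equal profit and all are visited. A lucky estimate is copied upward, but an unlucky one is not. Errors accumulate along the scores, and each positive rating feeds an inflated estimate back to a lower score.*

We ask: (1) How many transactions does QLFP need? (2) Can better learning rates reduce this number? (3) Can one keep the gain of Case 1 without the loss of Case 2? We work with finitely many scores and discounts and a price that covers the cost. Our contributions are the following.

- We prove a finite-time error bound for unmodified QLFP that allows adaptive exploration and adaptive learning rates (Theorem 1). It recovers almost sure convergence for a larger class of rates (Corollary 1). Under a coverage condition with visit frequency $\mu$, it gives the leading cost $\tilde O(H^3(n+MH)/(\mu\varepsilon^2))$ (Corollary 2).
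- We prove a lower bound that matches jointly in $n,M,H,\mu$ and $\varepsilon$, up to logarithms (Theorem 2). It holds in an explicit market with stationary exploration and initial table $H$, for every deterministic schedule, once the number of transactions exceeds a polynomial threshold.
- We give a projection with a margin that, from a zero initial table, removes $n$ and $M$ from the bound and needs coverage of representative pairs only (Theorem 3).
- We prove that both cases above occur, so neither QLFP nor Q-learning is always the faster one (Corollary 3).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 studies the optimal profit, Section 5 states the learning guarantees, and Section 6 compares the algorithms. Section 7 contains the proofs and Section 8 concludes.

## 2 RELATED WORK

Discounts as a means of building reputation were studied with bandit methods in [15]. The model, the monotonicity of the profit and the QLFP algorithm are due to [14], which builds on Q-learning for semi-Markov processes [5]. Kunnumkal and Topaloglu [8, 9] and Jiang and Powell [7] use other monotonicity-preserving steps. These works prove almost sure convergence and demonstrate speed by experiment. We know of no earlier convergence rate for QLFP.

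Much more is known without projection. Li et al. [11] showed that the leading cost of asynchronous Q-learning is $\tilde O(H^4/(\mu\varepsilon^2))$ and that the fourth power is necessary for the schedules they consider. Peng [13] obtains the fourth power with an additive hitting-time cost. Lee [10] bounds overestimation and underestimation separately. These bounds do not cover QLFP, and Theorem 2 shows that the $H^4/(\mu\varepsilon^2)$ bound is false for it.

Several of our tools have precedents. Shrinking bounds on the iterates are classical [4]. Fixed Bellman envelopes are used for Q-learning in [13]; see also the bracketing approach of [16]. Our quadratic correction is a form of the total variance argument of [1], and the condition $\eta_i\ln i\to0$ is familiar in stochastic approximation [3]. The mechanism of our lower bound is inspired by queues in series and last-passage percolation [2, 6]. What we add is a tilted envelope that pays for every copy made by the projection, and a lower bound that tracks the interaction of copying with the Bellman update.

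## 3 SYSTEM MODEL

### 3.1 Reputation and Discounts

We use the finite model for which QLFP is defined. After a shift, the scores are $\mathcal S=\{0,\dots,n-1\}$. The discounts form a finite set $\mathcal A\subset[0,1]$ containing $0$. The price is normalized to $1$ and the cost is $c\in[0,1]$. Thus the unit profit $\tilde u(a)=1-c-a$ satisfies $|\tilde u(a)|\le1$ and $\tilde u(0)\ge0$. The last inequality is also used in the monotonicity proof of [14].

At a pair $x=(s,a)$, the seller waits a time $W(s,a)$ for a transaction and receives an independent integer rating $R(s,a)\le M$, where $M\ge1$ is an integer. The next score is $s+R(s,a)$, clipped to $\mathcal S$.

**Assumption 1.** *For each $a$, the rating $R(s,a)$ is stochastically non-decreasing in $s$, and $W(s,a)$ is stochastically non-increasing in $s$.*

**Assumption 2.** *Each $W(s,a)$ is finite and is positive with positive probability.*

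Both follow from the assumptions of [14] and are in force throughout. Profit is discounted at rate $\alpha>0$. Let $\phi(s,a)=\mathbb E e^{-\alpha W(s,a)}\in(0,1)$. Fix an upper bound $\gamma<1$ on $\phi$ and put $H=1/(1-\gamma)$.

### 3.2 The Seller's Decision Model

At epoch $i=0,1,\dots$ the seller has score $s_i$. The seller chooses a discount $a_i$ and a learning rate $\eta_i\in[0,1]$ by any possibly randomized rule that depends only on the past. Let $\mathcal F_i$ be the history including these choices. Write
$$x_i=(s_i,a_i),\qquad \eta_i(x)=\eta_i\mathbf 1\{x_i=x\}.$$
A fresh waiting time $W_i$ and rating are then drawn. They determine $D_i=e^{-\alpha W_i}$ and $s_{i+1}$. For a table $F$ on $\mathcal S\times\mathcal A$, the sampled target is
$$Y_i(F)=D_i\Big(\tilde u(a_i)+\max_{a}F(s_{i+1},a)\Big).$$

Inequalities between tables are entrywise, $\|\cdot\|$ is the maximum norm, and $y^+=\max(y,0)$. The notation $\tilde O$ hides logarithms.

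## 4 OPTIMAL OFFLINE PROFIT

### 4.1 Optimality Conditions

The optimal table $Q$ is the unique solution of the Bellman equation
$$Q(s,a)=\phi(s,a)\big(\tilde u(a)+\mathbb E[v^*(s')\mid s,a]\big),\qquad v^*(s)=\max_aQ(s,a),$$
where $s'$ is the next score. The following facts are essentially those of [14].

**Lemma 1.** *We have $\|Q\|\le H-1$ and $v^*\ge0$. If $Q(s,a)\ge0$, then $Q(j,a)\ge Q(s,a)$ for all $j\ge s$.*

**Definition 1.** A score $s\ge1$ is *$\varepsilon$-flat* if $Q^+(s,a)-Q^+(s-1,a)<\varepsilon/H$ for some $a$. Let $n_\varepsilon<n$ be the number of such scores.

### 4.2 Envelopes of the Optimal Profit

Fix $\varepsilon\in(0,1]$ and put
$$\rho=\frac{\varepsilon}{60},\qquad \kappa=\frac{\rho}{H^2},\qquad h=\frac1{8H},\qquad f_\pm(y)=y\pm\kappa(H^2-y^2).$$
On $[-H,H]$ the slopes of $f_\pm$ lie in $[1/2,2]$. Choose three further objects:

- a number $g\in(0,\rho/H]$;
- a table $\bar Q$ with $Q\le\bar Q\le Q^+$;
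- a *tilt* $\omega:\mathcal S\to[0,\rho]$ such that $\omega(s')\le\omega(s)+\rho/H$ whenever $s'\le s+M$.

Define the envelopes
$$U(s,a)=f_+(\bar Q(s,a))+\omega(s)+5\rho,\qquad L(s,a)=f_-(Q(s,a))-5\rho.$$
Then $5\rho\le U-\bar Q\le7\rho$ and $5\rho\le Q-L\le6\rho$. Set
$$X_i^U=Y_i(U)-U(x_i)+g,\qquad X_i^L=L(x_i)-Y_i(L)+g,\qquad X_i^D=D_i-1+4h.$$

**Lemma 2.** *The inequality $\mathbb E[e^{\theta X_i}\mid\mathcal F_i]\le1$ holds for $X=X^U$ and $X=X^L$ when $0\le\theta\le\kappa/2$. It holds for $X=X^D$ when $0\le\theta\le1$.*

**Remark:** An estimate within $g$ of an envelope is pulled back toward $Q$. If $U$ rises by $g$ per score, projection cannot lift an estimate into this zone. Such a tilt costs $ng$ across the table and $MHg$ through the Bellman update. This is the origin of the factor $n+MH$.

## 5 ONLINE DISCOUNT SELECTION

### 5.1 The Convergence Rate of QLFP

**ALGORITHM 1: QLFP [14].** Epoch $i$ turns $Q^{(i)}$ into $Q^{(i+1)}$ as follows.

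1. Set $Q^{(i+1)}(x)=(1-\eta_i(x))Q^{(i)}(x)+\eta_i(x)Y_i(Q^{(i)})$ for all $x$.
2. If $Q^{(i+1)}(x_i)\ge0$, then for $j=s_i+1,\dots,n-1$ in turn, raise $Q^{(i+1)}(j,a_i)$ to $Q^{(i+1)}(j-1,a_i)$ if it is smaller.

Step 1 alone is Q-learning. Step 2 can move an error to a higher score, so we measure the amount of learning along upward paths.

**Definition 2.** An interval $I$ of epochs is a *round* if $\sum_{i\in I}\eta_i(\pi_i,a)\ge2$ for every discount $a$ and every non-decreasing sequence of scores $(\pi_i)_{i\in I}$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $0\le m<T$. Suppose that for $m\le i<T$,*
$$\eta_i\le\frac1{\ln(4T/\delta)}\min\left\{\frac{\varepsilon^2}{7200H^2(n_\varepsilon+MH)},\ \frac1{16nH}\right\}.\tag{1}$$
*Let $K=\lceil8H\ln(60(\|Q^{(m)}\|+H)/\varepsilon)\rceil$. With probability at least $1-\delta$, at every $t\le T$ such that $[m,t)$ contains $2K$ disjoint rounds, QLFP satisfies*
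$$Q-\varepsilon\le Q^{(t)}\le Q^++\varepsilon.\tag{2}$$
*If no entry of $Q$ lies in $[-\varepsilon,0)$, then (2) can be strengthened to $\|Q^{(t)}-Q\|\le\varepsilon$.*

**Remark:** The last condition holds for all $\varepsilon$ when $Q\ge0$, and for all small $\varepsilon$ in every model. Bound (2) already suffices for decisions: if $v^*(s)>2\varepsilon$, a greedy discount $a$ has $Q(s,a)\ge v^*(s)-2\varepsilon$.

**Corollary 1.** *Suppose that almost surely $\sum_i\eta_i(x)=\infty$ for every $x$, and either $\sum_i\eta_i^2<\infty$ or $\eta_i\ln i\to0$. Then $Q^{(i)}\to Q$ almost surely from any initial table.*

**Remark:** The square-summable case gives Theorem 4 of [14].

**Definition 3.** A set of pairs is *$(\mu,b)$-covered* if each of its members is visited at least $\mu|I|-b$ times in every interval $I\subset[0,T)$. Here $\mu\in(0,1]$ and $b\ge0$.

For example, suppose that stationary exploration makes $(x_i)$ an ergodic chain with mixing time $t_{\rm mix}$ and smallest stationary probability $\mu_{\min}>0$. Hoeffding's inequality for Markov chains [12] and a union bound then give, with probability $1-\delta$, coverage of all pairs with $\mu=\mu_{\min}/2$ and $b=O(t_{\rm mix}\mu^{-1}\ln(T/(\mu\delta)))$.

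**Corollary 2.** *Let $\|Q^{(0)}\|\le H$ and $\eta_i=\min\{1,400H\ln i/(\mu i)\}$ for $i\ge1$. Suppose that $T\ge3$, $\mu T\ge200nbH\ln T$, and*
$$\varepsilon:=2400\sqrt{\frac{H^3(n+MH)\ln T\,\ln(4T/\delta)}{\mu T}}\le1.$$
*Outside an event of probability at most $\delta$, if all pairs are $(\mu,b)$-covered, then the conclusions of Theorem 1 hold at $t=T$.*

**Remark:** The number of transactions needed is
$$\tilde O\!\left(\frac{H^3(n+MH)}{\mu\varepsilon^2}+\frac{nHb}{\mu}\right).$$
Each epoch increases the norm of the table by at most $1$, so the error never exceeds $T+2H$. Taking $\delta=T^{-2}$ in the stationary example with $Q\ge0$ therefore gives
$$\mathbb E\|Q^{(T)}-Q\|=O\!\left(\ln T\sqrt{\frac{H^3(n+MH)}{\mu_{\min}T}}\right)\tag{3}$$
once $T$ exceeds a fixed polynomial in $n,M,H,t_{\rm mix}$ and $1/\mu_{\min}$.

### 5.2 A Matching Lower Bound

Let $1\le M<n$ and $H\ge2$. In the *neutral market* the cost is $c=0$. At every pair, the rating is uniform on $\{-M,\dots,M\}$ and $e^{-\alpha W}$ has the $\mathrm{Beta}(\gamma,1-\gamma)$ law. This market satisfies the model assumptions of [14], including positive probability for every rating. It has $Q\ge0$ and $Q(s,0)=H-1$.

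**Theorem 2.** *There is an absolute constant $C$ with the following property. In the neutral market, choose discounts by a stationary randomized rule under which every pair $(s,0)$ has stationary probability $\mu>0$. Start QLFP from $s_0=0$ and $Q^{(0)}\equiv H$. Then for every $T\ge(nH/\mu)^C$ and every deterministic sequence $\eta_0,\dots,\eta_{T-1}\in[0,1]$,*
$$\mathbb E\|Q^{(T)}-Q\|\ge\frac1{20000}\sqrt{\frac{H^3(n+MH)}{\mu T}}.$$

**Remark:** Let $\nu$ be the stationary law of the score. With two discounts and any $\mu\le\min_s\nu(s)/2$, choose discount $0$ at score $s$ with probability $\mu/\nu(s)$. Then $\mu_{\min}=\mu$ and $t_{\rm mix}=O(n^2)$, so Theorem 2 matches (3) up to a factor $O(\ln T)$. For $M=1$ one may also take $\mathcal A=\{0\}$ and $\mu=1/n$.

The schedule may depend on $T$ and on the model. The theorem is specific to QLFP, and it does not cover rates that depend on the observed data.

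### 5.3 Forward Projection with a Margin

**ALGORITHM 2: QLFP with a margin.** Put $g=\varepsilon/(60H)$ and $Q^{(0)}=0$. At epoch $i$:

1. Perform Step 1 of Algorithm 1, and replace $Q^{(i+1)}(x_i)$ by its positive part.
2. For every $j>s_i$, raise $Q^{(i+1)}(j,a_i)$ to $Q^{(i+1)}(x_i)-g$ if it is smaller.

A set $\mathcal N$ of pairs is *representative* if, whenever $Q(s,a)>0$, there is $(s',a)\in\mathcal N$ with $s'\le s$ and $Q(s',a)\ge Q(s,a)-g$. The algorithm does not need to know $\mathcal N$.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Use the constant rate $\eta=\varepsilon^2/(7200H^3\ln(3T/\delta))$, and suppose that*
$$T\ge\lceil8H\ln(120H/\varepsilon)\rceil\,\lceil(2/\eta+b)/\mu\rceil.$$
*Each of the following holds outside an event of probability at most $\delta$.*

*(a) If some representative set is $(\mu,b)$-covered, then Algorithm 2 satisfies $\|Q^{(T)}-Q^+\|\le\varepsilon$.*

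*(b) If all pairs are $(\mu,b)$-covered, then Q-learning with $\|Q^{(0)}\|\le H$ satisfies (2) at $t=T$.*

**Remark:** The cost is $\tilde O(H^4/(\mu\varepsilon^2)+Hb/\mu)$. Part (b) is the known order of [11], included so that our comparison is valid in the semi-Markov model. In part (a), $\mu$ refers to representative pairs only and can be exponentially larger than $\mu_{\min}$.

## 6 ANALYTICAL EVALUATION

We compare the algorithms on the two cases of the introduction. In both, $\mathcal A=\{0\}$, $M=1$, $s_0=0$ and $n,H\ge2$. The *harsh market* is the neutral market with the ratings $-1,0,1$ given probabilities $1/2,1/4,1/4$.

**Corollary 3.** *(a) Take the harsh market with $Q^{(0)}=0$. For $T\le2^{n-2}$ and any rates, Q-learning has error at least $H-1$ with probability at least $1/2$. With suitable constant rates, QLFP reaches error $\varepsilon\le1$ with probability $1-\delta$ in $\tilde O(H^3(n+H)/\varepsilon^2)$ transactions. Algorithm 2 does so in $\tilde O(H^4/\varepsilon^2)$ transactions, independently of $n$.*

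*(b) Take the neutral market with $Q^{(0)}\equiv H$, and let $T$ exceed a fixed polynomial in $n$ and $H$. For every deterministic schedule, QLFP has expected error $\Omega(\sqrt{nH^3(n+H)/T})$. With a suitable constant rate, Q-learning has expected error $O(\ln T\sqrt{nH^4/T})$.*

**Lessons learned:** Projection can save exponentially many transactions when high scores are rarely reached. When all scores are visited and have equal profit, it can multiply the error by at least order $\sqrt{n/H}/\ln T$.

## 7 PROOFS OF LEMMAS AND THEOREMS

**Proof of Lemma 1.** The Bellman equation gives $\|Q\|\le\gamma(1+\|Q\|)$, so $\|Q\|\le H-1$.

Let $v$ be nonnegative and non-decreasing, and put $V(s,a)=\tilde u(a)+\mathbb E[v(s')\mid s,a]$. By Assumption 1, both $V$ and $\phi>0$ are non-decreasing in $s$. Hence $\phi V$ is non-decreasing from any score at which it is nonnegative. Since $V(s,0)\ge0$, the function $\max_a\phi V$ is again nonnegative and non-decreasing. Value iteration from $0$ shows that $v^*$ has these properties. Taking $v=v^*$ finishes the proof. □

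**Proof of Lemma 2.** Condition on $\mathcal F_i$. Write $x=x_i$, $D=D_i$, $\tilde u=\tilde u(a_i)$, $v=v^*(s_{i+1})$ and $Z=D(\tilde u+v)$. Then $\mathbb EZ=Q(x)$ and $|Z|\le H$. Let $\sigma^2=\operatorname{Var}Z$.

Since $(\tilde u+v)^2\le v^2+2H$ and $D^2\le D\le1$, we have $D(H^2-v^2)\le H^2-Z^2+2H$. Therefore
$$\kappa\,\mathbb E[D(H^2-v^2)]\le\kappa(H^2-Q(x)^2)-\kappa\sigma^2+2\rho/H.$$
The functions $f_\pm$ are increasing and $\max_a\bar Q(\cdot,a)=v^*$, so
$$Y_i(U)=Z+\kappa D(H^2-v^2)+D(\omega(s_{i+1})+5\rho),\qquad Y_i(L)=Z-\kappa D(H^2-v^2)-5\rho D.$$
Using $\mathbb ED\le1-1/H$ and $D\omega(s_{i+1})\le\omega(s_i)+\rho/H$, we obtain
$$\mathbb EY_i(U)\le U(x)-\kappa\sigma^2-2\rho/H,\qquad \mathbb EY_i(L)\ge L(x)+\kappa\sigma^2+3\rho/H.$$

Thus $X\in\{X_i^U,X_i^L\}$ has $\mathbb EX\le-\kappa\sigma^2-\rho/H\le-\kappa(\sigma^2+1)$. Both targets are within $7\rho\le1$ of $Z$. Hence $\operatorname{Var}X\le2(\sigma^2+1)$ and $|X-\mathbb EX|\le4H$. For $0\le\theta\le\kappa/2\le1/(4H)$, the bound $e^y\le1+y+y^2$ on $[-1,1]$ gives
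$$\mathbb Ee^{\theta X}\le\exp(\theta\,\mathbb EX+\theta^2\operatorname{Var}X)\le1.$$

Finally, $e^{-y}\le1-y/2$ on $[0,1]$. So $\mathbb Ee^{-\theta(1-D)}\le e^{-\theta/(2H)}=e^{-4h\theta}$ for $0\le\theta\le1$. □

The upper bounds use three auxiliary lemmas. Say that a sequence $X$ has *rise at most $y$* on $I$ if $\sum_{i\in J}\eta_i(x)X_i\le y$ for every pair $x$ and every finite interval $J\subset I$.

**Lemma 3.** *Let $X_i$ be uniformly bounded and $\mathcal F_{i+1}$-measurable, with $\mathbb E[e^{\theta X_i}\mid\mathcal F_i]\le1$ for $0\le\theta\le\theta_0$. Let $\theta_0,y>0$.*

*(a) If $\eta_i\le\eta$ on $[m,T)$, the rise there exceeds $y$ with probability at most $Te^{-\theta_0y/\eta}$.*

*(b) Almost surely on the event that $\sum\eta_i^2<\infty$ or $\eta_i\ln i\to0$, the rise on $[m,\infty)$ is at most $y$ for some $m$.*

**Proof.** (a) It suffices to consider intervals that begin with a visit to $x$. For a fixed start $j$, the process
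$$\exp\Big(\frac{\theta_0}{\eta}\sum_{j\le i<t}\eta_i(x_j)X_i\Big)$$
is a supermartingale in $t$ that starts at $1$. By Ville's maximal inequality, the sum ever exceeds $y$ with probability at most $e^{-\theta_0y/\eta}$. Sum over $j$.

(b) Jensen's inequality gives $\mathbb E[X_i\mid\mathcal F_i]\le0$. On $\{\sum\eta_i^2<\infty\}$ the martingales $\sum_i\eta_i(x)(X_i-\mathbb E[X_i\mid\mathcal F_i])$ converge, which proves the claim.

For the other case, apply the estimate in (a) at start $j\ge2$, with the rates truncated at $\theta_0y/(2\ln j)$. The failure probability is at most $j^{-2}$, so only finitely many starts fail. On $\{\eta_i\ln i\to0\}$ the truncation has no effect for large $j$. □

We use the following form of Lindley's recursion. If $w_{i+1}\le(w_i+d_i)^+$, then
$$w_t\le\max\Big\{w_j+\sum_{j\le i<t}d_i,\ \max_{j<k\le t}\sum_{k\le i<t}d_i\Big\}.\tag{4}$$
For $z\ge\rho$, put $K(z)=\lceil8H\ln(z/\rho)\rceil$, so that $(1-h)^{K(z)}z\le\rho$.

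**Lemma 4.** *Run QLFP. Suppose that on $[j,T)$ the rises of $X^U$ and $X^D$ are at most $g$ and $h/(2n)$, respectively. Suppose also that $U(s,a)\ge U(l,a)+g$ whenever a projection in this period copies the value at $(l,a)$ to $(s,a)$, $s>l$.*

*If $Q^{(j)}\le U-g+z$ with $z\ge0$, then $Q^{(t)}\le U+(1+h)z$ for $j\le t\le T$. If moreover $z\ge\rho$ and $[j,t)$ contains $K(z)$ disjoint rounds, then $Q^{(t)}\le\bar Q+\varepsilon$.*

**Proof.** Put $\lambda=U-g+(1-2h)z$ and $w_i=(Q^{(i)}-\lambda)^+$, so $w_j\le2hz$. Assume inductively that $Q^{(i)}\le U+(1+h)z$ for $j\le i<t$. For these $i$,
$$Y_i(Q^{(i)})-\lambda(x_i)\le X_i^U+z\big((1+h)D_i-1+2h\big)\le X_i^U+z(X_i^D-h).$$

Fix $(s,a)$ and trace its value backward. Set $\pi_t=s$. Let $\pi_i$ be the score whose value after Step 1 of epoch $i$ is held at $\pi_{i+1}$ after Step 2, with $\pi_i=\pi_{i+1}$ if that entry was not raised. The path $\pi$ is non-decreasing. Step 1 is a convex combination, and $\lambda$ increases by at least $g$ along each copy. Hence
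$$w_{i+1}(\pi_{i+1},a)\le\big(w_i(\pi_i,a)+d_i\big)^+,$$
where
$$d_i=\eta_i(\pi_i,a)\big(X_i^U+z(X_i^D-h)\big)-g\,\mathbf 1\{\pi_{i+1}\ne\pi_i\}.$$

An interval in which the path moves $r$ times splits into at most $r+1\le n$ pieces on which it is constant. The rise bounds therefore give
$$\sum d_i\le(r+1)\Big(g+\frac{hz}{2n}\Big)-rg-hz\sum\eta_i(\pi_i,a)\le g+\frac{hz}2-hz\sum\eta_i(\pi_i,a).$$
By (4),
$$w_t(s,a)\le g+\frac{hz}2+hz\Big(2-\sum_{j\le i<t}\eta_i(\pi_i,a)\Big)^+.$$
Thus $Q^{(t)}\le U+(1+h/2)z$, which closes the induction.

If $[j,t)$ contains a round, the last term vanishes. Then $Q^{(t)}\le U-g+z'$ with $z'=(1-h)z+g$. After $K(z)$ repetitions the offset is at most $\rho+g/h\le9\rho$. From then on, the first assertion gives $Q^{(t)}\le U+\frac98\cdot9\rho\le\bar Q+\varepsilon$. □

**Lemma 5.** *Consider any algorithm that performs Step 1 of Algorithm 1 and then only raises entries. Let $\mathcal N$ be a set of pairs such that every pair $x$ satisfies one of the following:*

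*(i) $Q^{(i)}(x)\ge Q(x)$ for all $i$;*

*(ii) some $x'\in\mathcal N$ has $Q(x')\ge Q(x)-g$, and $Q^{(i+1)}(x)\ge Q^{(i+1)}(x')-g$ whenever $x_i=x'$.*

*Suppose that on $[j,T)$ the rises of $X^L$ and $X^D$ are at most $g$ and $h/2$, and that $Q^{(j)}\ge L+g-z$ with $z\ge\rho$. Let $t\le T$. If $[j,t)$ contains $K(z)$ disjoint intervals in each of which $\sum\eta_i(x')\ge2$ for all $x'\in\mathcal N$, then $Q^{(t)}\ge Q-\varepsilon$.*

**Proof.** Put $\lambda=L+g-(1-2h)z$ and $w_i=(\lambda-Q^{(i)})^+$, so $w_j\le2hz$. As long as $Q^{(i)}\ge L-(1+h)z$, we have
$$\lambda(x_i)-Y_i(Q^{(i)})\le X_i^L+z(X_i^D-h).$$
Raising entries cannot increase $w$. So (4) gives, for $j\le k\le t$,
$$w_t(x)\le g+\frac{hz}2+\Big(w_k(x)-hz\sum_{k\le i<t}\eta_i(x)\Big)^+.\tag{5}$$
With $k=j$, this proves by induction that $Q^{(t)}\ge L-(1+h)z$ throughout.

Now suppose that every pair in $\mathcal N$ receives total rate at least $2$ in $[j,t)$. In case (ii), let $k-1$ be the last visit to $x'$ in this interval. By (5), $w_k(x')\le g+hz/2$. Also $\lambda(x)\le\lambda(x')+2g$, so $w_k(x)\le4g+hz/2$. A second use of (5) gives $w_t(x)\le5g+hz$. That is,
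$$Q^{(t)}(x)\ge L(x)+g-z',\qquad z'=(1-h)z+5g.$$
In case (i) this is immediate from $Q\ge L+g$.

After $K(z)$ repetitions the offset is at most $\rho+5g/h\le41\rho$. From then on, $Q^{(t)}\ge Q-6\rho-\frac98\cdot41\rho\ge Q-\varepsilon$. □

**Proof of Theorem 1.** Take $g=\rho/(n_\varepsilon+MH)$. Let $\omega(s)$ be $g$ times the number of $\varepsilon$-flat scores up to $s$. This is a valid tilt, since $n_\varepsilon g\le\rho$ and $Mg\le\rho/H$.

Let $\Delta$ be the smallest magnitude of a negative entry of $Q$, with $\Delta=\infty$ if there is none. Let $U_1$ and $U_2$ be the upper envelopes for $\bar Q_1=\max(Q,-\Delta)$ and $\bar Q_2=Q$.

By Lemma 1, the increments of $\bar Q_1$ in $s$ are at least those of $Q^+$, which are nonnegative. Consequently
$$U_1(s,a)\ge U_1(s-1,a)+g.$$
At a flat score this comes from the tilt. At any other score, $f_+(\bar Q_1)$ increases by at least $\varepsilon/(2H)\ge g$. The same inequality holds for $U_2$ whenever $Q(s-1,a)\ge0$.

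Note that $\kappa g/2$ and $h/(2n)$ are the two terms of the minimum in (1). By Lemmas 2 and 3(a), with probability at least $1-\delta$, the rises of $X^{U_1},X^{U_2},X^L$ on $[m,T)$ are at most $g$ and that of $X^D$ is at most $h/(2n)$. The rest of the proof is pathwise on this event.

Put $z=\|Q^{(m)}\|+H$. Then $K=K(z)$ and $L+g-z\le Q^{(m)}\le U_1-g+z$. Let $t_1$ be the end of the $K$th round. Apply Lemma 4 with $U_1$, and Lemma 5 with $\mathcal N$ the set of all pairs and $x'=x$. For $t_1\le t\le T$ they give
$$Q-\varepsilon\le Q^{(t)}\le\bar Q_1+\varepsilon,$$
which implies (2).

If $\Delta>\varepsilon$, every pair with $Q(x)<0$ has a negative estimate throughout $[t_1,T]$. Step 2 leaves the visited entry unchanged, so after $t_1$ it is triggered only when $Q(x_i)\ge0$. By Lemma 1, all copies then take place where $Q\ge0$. Moreover $Q^{(t_1)}\le Q+H\le U_2-g+z$. Lemma 4, applied with $U_2$ to the next $K$ rounds, gives $Q^{(t)}\le Q+\varepsilon$. □

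**Proof of Corollary 1.** Join $n$ consecutive intervals, in each of which every pair receives total rate at least $2$. A non-decreasing path is constant on one of them, so their union is a round. Hence there are infinitely many disjoint rounds.

Fix a rational $\varepsilon\in(0,\min(1,\Delta))$. By Lemma 3(b), the four rise bounds in the preceding proof hold on $[m,\infty)$ for some finite random $m$. The pathwise part of that proof gives $\limsup_t\|Q^{(t)}-Q\|\le\varepsilon$. Let $\varepsilon\to0$. □

**Proof of Corollary 2.** The condition $\varepsilon\le1$ gives $\mu T\ge2400^2H\ln T$. Put $m=\lceil T/2\rceil$. On $[m,T)$ the rates lie between $400H\ln T/(\mu T)$ and
$$\frac{800H\ln T}{\mu T}=\frac{\varepsilon^2}{7200H^2(n+MH)\ln(4T/\delta)},$$
so (1) holds.

Since $\|Q^{(m)}\|+H\le3T$ and $\varepsilon\ge T^{-1/2}$, we have $K\le21H\ln T$. Thus $[m,T)$ contains $2K$ disjoint intervals $I$ of length at least $T/(100H\ln T)$. A non-decreasing path has at most $n$ constant pieces. On each $I$ it therefore meets at least $\mu|I|-nb\ge\mu T/(200H\ln T)$ updates. Each $I$ is thus a round, and Theorem 1 applies. □

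**Proof of Theorem 2.** Put $\Pi=nH/\mu\ge8$, $\bar\eta=\Pi^{-C_0}$ and $C=2C_0+6$, where $C_0$ is a large absolute constant.

In this proof, $o(1)$ denotes a quantity of magnitude at most $C_1\Pi^{C_1}\bar\eta^{1/C_1}$, for an absolute $C_1$ that does not depend on $C_0$. Such a quantity remains $o(1)$ after multiplication by a fixed power of $\Pi$. A large $C_0$ makes it smaller than any prescribed power of $1/\Pi$. By Markov's inequality, a nonnegative variable with mean $o(1)$ is $o(1)$ with probability $1-o(1)$.

*Step 1: a comparison process.* The estimates for discount $0$ stay nonnegative, so their projection is always triggered. Replacing the maximum in the target by the entry for discount $0$ can only lower them. Hence $Q^{(i)}(\cdot,0)-(H-1)\ge e_i$, where $e_0\equiv1$ and $e$ evolves as follows. When $a_i=0$, set
$$e(s_i)\leftarrow(1-\eta_i)e(s_i)+\eta_i\gamma e(s_{i+1})+\eta_i(D_i-\gamma)\big(H+e(s_{i+1})\big),\tag{6}$$
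and then take running maxima upward from $s_i$. Each such step is monotone, convex and nonexpansive in $e$. It is also convex in $D_i$.

The $D_i$ are independent of each other and of the trajectory $(x_i)$. They have mean $\gamma$ and variance $\gamma(1-\gamma)/2\ge1/(4H)$. Write $\mathbb E'$ for expectation given the trajectory, and $\mathbf 1_s$ for a coordinate vector. Put
$$A_i=I+\eta_i\mathbf 1\{a_i=0\}\,\mathbf 1_{s_i}(\gamma\mathbf 1_{s_{i+1}}-\mathbf 1_{s_i})^\top,\qquad\Phi_{j,t}=A_{t-1}\cdots A_j.$$
These matrices are nonnegative with row sums at most $1$, and
$$\mathbb E'e_t\ge\Phi_{j,t}\,\mathbb E'e_j\ge0.\tag{7}$$

*Step 2: averaging.* Let $P$ be the transition matrix of the score. Copies of this chain driven by the same ratings stay ordered. They have all met once the highest reaches $0$, which takes expected time $O(n^2)$. So the chain mixes in $O(n^2)$ steps.

Let $\psi_i=\psi(s_i,a_i,s_{i+1})$ be bounded by $1$ with stationary mean zero. For deterministic $c_i$, summing the geometrically decaying correlations gives
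$$\mathbb E\Big(\sum c_i\psi_i\Big)^2=O(n^2)\sum c_i^2.\tag{8}$$
If $\eta_i\le\bar\eta$ on a deterministic interval $[j,t)$ and $u=\mu\sum_{j\le i<t}\eta_i\le2H$, then
$$\mathbb E\big\|\Phi_{j,t}-\exp(u(\gamma P-I))\big\|=o(1).\tag{9}$$

To prove (9), cut the interval into $O(\Pi\bar\eta^{-1/4})$ pieces of total rate $O(\bar\eta^{1/4})$. On each piece, the product and the exponential equal their first-order expansions up to $O(\bar\eta^{1/2})$. By (8), these expansions differ in mean norm by at most $\Pi^{O(1)}\bar\eta^{5/8}$. All factors have norm at most $1$, so the errors add.

*Step 3: schedules with a short final phase.* Let $m\le T$ be minimal such that $\eta_i\le\bar\eta$ on $[m,T)$. Suppose first that $u=\mu\sum_{m\le i<T}\eta_i<2H$. If $m=0$, then (7) and (9) give $\mathbb Ee_T(n-1)\ge\exp(-2)-o(1)$.

If $m>0$, then $\eta_{m-1}>\bar\eta$. Since $s_0=0$, the ordered coupling shows that $x_{m-1}=(0,0)$ has probability at least $\mu$. On this event, (7), monotonicity and Jensen's inequality let us replace $e_{m-1}$ by $0$ for a lower bound. The step then produces $\xi=\eta_{m-1}H(D_{m-1}-\gamma)$ at score $0$ and $\xi^+$ at all other scores. Here $\mathbb E\xi=0$ and $\mathbb E\xi^+\ge\frac12\bar\eta H\operatorname{Var}D_{m-1}\ge\bar\eta/8$.

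By the coupling and symmetry, the chain started at $n-1$ is at $0$ with probability at most $\nu(0)\le1/2$ at any time. So row $n-1$ of $\exp(u(\gamma P-I))$ has mass at least $\exp(-2)/2$ on positive scores. Now (7) and (9) give $\mathbb Ee_T(n-1)\ge\mu\bar\eta/128$.

Both bounds exceed the claimed one, because $T\ge\Pi^C$ and $H^3(n+MH)/\mu\le2\Pi^4$. From now on assume $u\ge2H$.

*Step 4: blocks.* Put
$$B=4\lceil n+MH\rceil,\qquad\tau=\frac HB\le\frac1{4M},\qquad\zeta=\frac{H}{2\mu\sqrt{BT}},\qquad A=\exp(\tau(\gamma P-I)).$$
Note that $\zeta=o(1)$. Going backward from $T$, cut off $B$ consecutive blocks, each with $\mu\sum\eta_i\in[\tau,\tau+\bar\eta]$. They lie in $[m,T)$. Call a block *short* if it has at most $2T/B$ epochs. At least $B/2$ blocks are short.

In each short block there are numbers $\beta_i\in[0,\eta_i]$ with
$$\sum\beta_i^2=\zeta^2,\qquad\max\beta_i^2\le\bar\eta^{1/2}\zeta^2.$$
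To find them, cap the rates at the $p$th largest one, where $p=\lceil\bar\eta^{-1/2}\rceil$. The capped rates sum to $\tau/\mu-o(1)$. By Cauchy–Schwarz, their squares sum to at least $(\tau/\mu-o(1))^2B/(2T)\ge\zeta^2$. No square exceeds a fraction $1/p$ of this sum. Now scale down.

Put $\beta_i=0$ outside short blocks. Replace the factor $\eta_i(D_i-\gamma)$ in (6) by $\beta_i(D_i-\gamma)$. This shrinks each $D_i$ toward its mean, so by convexity in each $D_i$ it can only lower $\mathbb E'e_T$. The properties in Step 1 are preserved.

Move each block endpoint back to just after the preceding visit to $(0,0)$. By (8), with probability $1-o(1)$ all endpoints move by at most $\lceil\bar\eta^{-1/4}\rceil$ epochs. Together with (8) and (9), this shows that with probability $1-o(1)$ the following hold for all moved blocks and all $s$:

- the matrix $\Phi$ of the block is $A+o(1)$, and that of the leftover interval before $T$ is $I+o(1)$;
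- $\sum\eta_i(s,0)=\tau+o(1)$ and $\sum\beta_i^2\le2\zeta^2$;
- in a short block, $\sum\beta_i^2\mathbf 1\{x_i=(s,0)\}=(\mu+o(1))\zeta^2$.

Fix such a trajectory.

*Step 5: the gain in one block.* Put $G=\sqrt{\mu H}/16$. Suppose that a block $[j,t)$ starts with $\mathbb E'e_j\ge\zeta(\ell-d)$, where $\ell$ is a vector with $0\le\ell\le BG$ and $d\ge0$ is a scalar. We claim that $\mathbb E'e_t\ge\zeta(\ell'-d-o(1))$, where
$$\ell'(s)=\begin{cases}\min\{(A\ell)(s-1),(A\ell)(s)\}+G&\text{if the block is short and }s\ge1,\\(A\ell)(s)&\text{otherwise.}\end{cases}\tag{10}$$

The second case follows from (7). For the first, convexity, monotonicity and nonexpansiveness allow us to start the block from exactly $\zeta\ell$, at a loss of $\zeta d$. Let $y$ be the process with this start and no projections. The last epoch of the block projects from score $0$, so $e_t(s)\ge\max\{y_t(s-1),y_t(s)\}$. Also
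$$y_t=\zeta\Phi_{j,t}\ell+\sum_{j\le i<t,\ a_i=0}\beta_i(D_i-\gamma)\big(H+y_i(s_{i+1})\big)\Phi_{i+1,t}\mathbf 1_{s_i}.$$

The summands are orthogonal, and the same formula holds at intermediate times. Hence $V=\max_{i,s}\mathbb E'y_i(s)^2$ satisfies $V\le\zeta^2\|\ell\|^2+4\zeta^2(H^2+V)$, so $V=o(1)$. Deleting $y_i(s_{i+1})$ from the sum therefore changes each coordinate by $o(1)\zeta$ in $L^2$.

After this deletion, let $Z$ be the difference between coordinates $s$ and $s-1$ of the sum. It is a sum of independent centered terms, each of size $o(1)\zeta$. The diagonal entries of $\Phi_{i+1,t}$ are at least $1-\tau-o(1)$, so
$$\Phi_{i+1,t}(s,s)-\Phi_{i+1,t}(s-1,s)\ge1-2\tau-o(1)\ge\tfrac12-o(1).$$
The visits to $(s,0)$ alone thus give $\mathbb E'Z^2\ge(1-o(1))\mu H\zeta^2/16$.

Since the terms are small, $\mathbb E'Z^4\le4(\mathbb E'Z^2)^2$. Hölder's inequality then gives $\mathbb E'|Z|\ge\frac12(\mathbb E'Z^2)^{1/2}$. The expected maximum of two centered variables is half their expected absolute difference. Here it is at least $\zeta(G-o(1))$, which proves the claim.

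By (7), we may start the first block with $\ell=0$ and $d=0$. The errors add over the blocks and the leftover interval. We obtain $\mathbb E'e_T\ge\zeta(\ell_B-o(1))$, where $\ell_B$ results from $B$ applications of (10).

*Step 6: adding the gains.* We have $A=\exp(-\tau/H)\exp(\gamma\tau(P-I))$. So (10) describes a particle that starts at $n-1$ and traverses the blocks in reverse order. On entering a short block at a positive score, it earns a point, and then stays or steps down by one, according to the minimum in (10). In every block it then moves for time $\tau$, receiving ratings at the rings of a Poisson clock of rate $\gamma$. If $N$ is its number of points, then
$$\ell_B(n-1)\ge\exp(-1)\,G\,\mathbb EN.$$

We bound $\mathbb EN$ in two ways. First, either the particle earns a point in every short block, so that $N\ge B/2\ge n-1$, or it reaches $0$. In both cases $N+MJ\ge n-1$, where $J$ counts negative ratings. Since $\mathbb EJ\le H/2$,
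$$\mathbb EN\ge(n-MH)/2.$$

Second, put $r=\lceil M/2\rceil$. The particle enters a block at a positive score if the preceding $r$ blocks contain exactly one ring and its rating is at least $r$. Indeed, at most $r-1$ downward steps follow that ring. This event has probability at least
$$\gamma r\tau\exp(-\gamma r\tau)/4\ge M\tau/21.$$
If fewer than $r$ blocks precede, it suffices that no ring has occurred, which is more likely still. Summing over short blocks gives $\mathbb EN\ge MH/42$.

Together the two bounds give $n+MH\le86\,\mathbb EN$. Since $B\le5(n+MH)$, averaging over the trajectories of Step 4 yields
$$\mathbb E\|Q^{(T)}-Q\|\ge\frac{1-o(1)}{2\sqrt5\cdot16\cdot86\cdot\exp(1)}\sqrt{\frac{H^3(n+MH)}{\mu T}}.$$
The denominator is below $17000$, so a large $C_0$ completes the proof. □

**Proof of Theorem 3.** Take $g=\rho/H$, $\omega=0$ and $\bar Q=Q^+$. By Lemmas 2 and 3(a), with probability at least $1-\delta$, the rises of $X^U,X^L,X^D$ on $[0,T)$ are at most $g,g,h/2$. The period $[0,T)$ contains $K(2H)$ disjoint intervals in which every covered pair receives total rate at least $2$.

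(a) The table $U$ is non-decreasing in $s$, and $U\ge g$. Put $w_i=(Q^{(i)}-U+g)^+$, so $w_0=0$. While the table lies below $U$, the Q-learning update changes $w_i(x)$ to at most $(w_i(x)+\eta_i(x)X_i^U)^+$. Clipping and projection then assign only values at most $U-g$, so they do not increase $w$. By (4) and induction over these operations, $w\le g$ throughout. Hence $Q^{(T)}\le U\le Q^++\varepsilon$.

All estimates are nonnegative. So pairs with $Q(x)\le0$ satisfy (i) of Lemma 5, and the others satisfy (ii). That lemma, with $z=2H$, gives $Q^{(T)}\ge\max(0,Q-\varepsilon)\ge Q^+-\varepsilon$.

(b) Without projection, the path in the proof of Lemma 4 is constant. That proof then needs only rise $h/2$ for $X^D$, and total rate $2$ at each pair in place of a round. Apply it and Lemma 5 with $z=2H$. □

**Proof of Corollary 3.** (a) Here $Q\equiv H-1$ and $\nu(s)\propto2^{-s}$. So $\mathbb P(s_i=n-1)\le\nu(n-1)/\nu(0)=2^{1-n}$. For $T\le2^{n-2}$, Q-learning leaves the top entry at $0$ with probability at least $1/2$.

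The ratings $R_i$ have mean $-1/4$. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ every interval $I\subset[0,T)$ has $\sum_I(R_i+1/8)\le b/2$, where $b=O(\ln(2T/\delta))$. On this event every score is at most $b/2$. The number of clippings at $0$ during $I=[j,t)$ is at least
$$-s_j-\sum_IR_i\ge|I|/8-b.$$
Hence $\mathcal N=\{(0,0)\}$ is $(1/8,b)$-covered. It is representative, so Theorem 3(a) gives the bound for Algorithm 2.

For QLFP, use the constant rate on the right of (1), with $\delta/2$ in place of $\delta$, and the envelopes of Theorem 1. Lemma 4 with $z=0$ gives $Q^{(T)}\le Q+\varepsilon$ without any coverage. The estimates are nonnegative, so every visit to score $0$ triggers a full projection. Lemma 5 therefore applies with this $\mathcal N$ once $T\ge K(H)\lceil8(2/\eta+b)\rceil$.

(b) The stationary law is uniform and the mixing time is $O(n^2)$. Theorem 2 with $\mu=1/n$ gives the lower bound. For the upper bound, apply Theorem 3(b) with $\mu=1/(2n)$, $\delta=T^{-2}$, and $\varepsilon$ a large constant times $\ln T\sqrt{nH^4/T}$. On the failure event the error is at most $T+2H$. □

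## 8 CONCLUSION

For finite models, we strengthened the almost sure convergence of QLFP to a finite-time bound. Under coverage, its leading cost is $\tilde O(H^3(n+MH)/(\mu\varepsilon^2))$. Beyond a polynomial number of transactions, no deterministic schedule improves this order in the worst case, apart from logarithms. The number of scores and the rating scale enter because projection accumulates upward errors. From a zero initial table, a small margin removes this accumulation while preserving the transfer to rarely visited scores. Whether data-dependent learning rates can beat the lower bound for unmodified QLFP remains open.
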